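\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\bbV{\mathbb{V}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{\textbf{Weighting across neighboring counterfactual worlds: a sharp smoothness threshold for longitudinal dose effects without positivity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
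\maketitle

\begin{abstract}
Cumulative cross-world weighted effects compare two treatment regimes in a single weighted population and discard histories at which positivity fails. They depend on the joint law of a subject's covariates under both regimes, which no study observes. We show that for neighboring regimes this dependence is only of third order. We assume sequential randomization, bounded variables, smooth weights and nuisance functions, and one cross-world condition, which holds when the scalar covariates have a known causal order and the structural errors are independent. We do not assume positivity, common support or rank preservation. For discrete treatments the result is an error bound. For continuous doses it gives exact identification: the effect accumulated along a path of regimes is identified when individual covariate responses are H\"older continuous with exponent above $1/3$. The exponent is sharp. At $1/3$, one observed distribution is compatible with every real value of the effect, and weighting in only one world already fails at $1/2$. Pooling over regimes, for continuous covariates and dose densities that vanish smoothly, gives an average of individual mechanistic effects that is also the marginal effect of an implementable intervention. We derive its efficient influence function and a doubly robust estimator. If the covariate dynamics are contractive and derivatives are bounded uniformly in the horizon, its efficiency bound grows at most quadratically in the number of timepoints.
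\end{abstract}

\section{Introduction}

Overlap weighting and trimming are the usual remedies when some subjects cannot receive one of the treatments being compared \citep{crump2009,li2018}. With one timepoint they have three attractive properties. The estimand averages individual causal effects over one population, it is identified without positivity, and it can be estimated precisely. It has proved hard to keep all three with longitudinal data. Whether a subject can continue on a regime depends on covariates that earlier treatment has changed, so the subjects who can follow one regime differ from those who can follow another.

One response is to change the intervention. Incremental interventions, modified treatment policies and flip interventions can be designed to respect the support of the data \citep{kennedy2019,diaz2023,mcclean2025flip}. Their contrasts, however, include the reaction of later treatment decisions to earlier ones. For time-varying doses, \citet{schomaker2024} reweight the dose-response curve towards supported histories, but the weighted population then changes from one regime to the next. Other work adds structure that permits extrapolation, or settles for bounds \citep{zhang2024,koo2026}.

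\citet{mcclean2025} proposed to keep the two static regimes $a$ and $a'$ and to give each subject a single weight. Their \emph{cumulative cross-world weighted effect} is
\begin{equation}\label{eq:psi}
\psi(a,a')=\bbE\big[W(a)\,W(a')\,\{Y(a)-Y(a')\}\big],
\end{equation}
where $W(a)$ is a product of propensity score weights along the covariate path that the subject would have under $a$. They argue that this is the mechanistic effect that analysts intend when they trim, and that its price is that no intervention implements it.

The difficulty is that \eqref{eq:psi} involves two covariate paths of the same subject. The g-formula in Theorem~1 of \citet{mcclean2025} evaluates both weights on one path. When treatment changes the covariates, that formula can be wrong by an amount proportional to the change (Remark~\ref{rem:source}). Their question therefore needs a different answer: can a mechanistic longitudinal effect be identified and estimated when positivity fails after baseline?

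\subsection{Our contributions}

We give a positive answer for continuous doses and an approximate one for discrete treatments. Our identification results assume bounded variables, sequential randomization, smooth weights and nuisance functions, and a cross-world condition implied by independent errors for causally ordered scalar covariates (Assumptions~\ref{as:g}--\ref{as:smooth}). They do not assume positivity.

\begin{enumerate}[leftmargin=*]
\item \textbf{A cubic error bound.} Let $\Psi$ be the value that \eqref{eq:psi} would take if every covariate kept its conditional rank across the two worlds. This functional is identified. Theorem~\ref{thm:cubic} shows, whether or not ranks are preserved, that
\[
|\psi-\Psi|\lesssim \bbE\{(\eta+|\Delta|)\,|\Delta|^2\}.
\]
Here $\Delta$ is the individual effect on the covariates, and $\eta$ measures how much the nuisance functions and weights differ between the regimes. The second-order term cancels because the weight in \eqref{eq:psi} is symmetric in the two worlds.

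\item \textbf{Exact identification, with a sharp threshold.} For doses, we join two regimes by a path and add up \eqref{eq:psi} over short steps. The limit is identified if individual covariate responses are H\"older with exponent above $1/3$, even if they are nowhere differentiable (Theorem~\ref{thm:exact}). At exponent $1/3$ its identified set can be the whole real line, and with a one-world weight identification fails at $1/2$ (Theorem~\ref{thm:sharp}).

\item \textbf{A mechanistic effect that is implementable.} Suppose also that the covariates are continuous and the dose densities vanish smoothly (Assumption~\ref{as:dose}). Pooling the short steps over all regimes gives an effect in which every subject has total weight one. It equals the marginal effect of a stochastic intervention that never assigns an unsupported dose (Theorem~\ref{thm:pooled}).

\item \textbf{Estimation without products of inverse weights.} The pooled effect has a doubly robust estimator that uses no covariate density ratio (Theorem~\ref{thm:dr}). Under a contraction condition and uniform derivative bounds, its efficiency bound is $O(T^2)$ for $T$ timepoints (Theorem~\ref{thm:eif}). In a simple example, averaging over regimes with any smooth weights that ignore the covariates has an exponentially large bound (Proposition~\ref{prop:exp}).
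\end{enumerate}

The closest identification results concern derivatives of differentiable responses. \citet{hoderlein2007} showed that a quantile regression slope is an average structural derivative, without monotonicity. \citet{chesher2003} combined such slopes in monotone triangular systems. \citet{kasy2022} showed that for vector outcomes the conditional derivative is identified only up to a divergence-free field, and gave restrictions that remove the ambiguity. \citet{lok2017} used related infinitesimal quantile shifts to avoid rank preservation in structural nested models. Our limiting formula is a recursive version of these ideas, and we do not claim its form as new. What we add to identification is control of finite contrasts to third order and the resulting threshold for nondifferentiable responses.

The rank coupling is the Knothe--Rosenblatt coupling. It has been used to \emph{define} counterfactual mediators \citep{machado2026}, and quantile couplings have been used for conservative inference \citep{balakrishnan2025}. Theorem~\ref{thm:cubic} bounds the error in \eqref{eq:psi} when that coupling is false. Its proof combines Hoeffding's covariance identity, in the form of \citet{cambanis1976}, with the backward recursion of bicausal transport \citep{backhoff2017}. The exponent $1/3$ arises for the same reason as in Onsager's criterion for energy conservation \citep{constantin1994} and in symmetric stochastic integration \citep{errami2003}. Our counterexample adapts the lacunary series idea of \citet{eyink1994}.

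\subsection{Structure of the paper}

Section~\ref{sec:setup} describes the data and assumptions, and Section~\ref{sec:effects} defines the effects. Section~\ref{sec:id} contains the identification results and shows that they are sharp. Section~\ref{sec:est} treats estimation, and Section~\ref{sec:disc} discusses limitations. The appendix contains the proofs.

\subsection{Mathematical notation}

For a vector, $|x|$ is the maximum norm and $|x|_2$ is the Euclidean norm. For a vector or matrix, $|x|_1$ is the sum of the absolute entries. We write $\|f\|$ for the $L_2(\bbP)$ norm, $\bbV$ for variance, $\bbP_n$ for a sample average and $\rightsquigarrow$ for convergence in distribution. The relation $x\lesssim y$ means $x\le Cy$ for a constant $C$, and $\partial_\delta$ is the derivative in direction $\delta$.

\section{Setup for longitudinal data}\label{sec:setup}

We observe independent copies of $Z=(X_1,A_1,\dots,X_T,A_T,Y)$. The baseline covariates $X_1$ are arbitrary. Every function below may depend on $X_1$, every conditional statement also conditions on $X_1$, and every bound is uniform in $X_1$. We omit it from the notation and never differentiate with respect to it.

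For $t\ge2$, $X_t$ has $d$ coordinates. We list all $K=d(T-1)$ of them in a fixed order that respects time, as $V=(V_1,\dots,V_K)$. Let $H_t$ be everything that precedes $A_t$, and let $O_k$ be everything that precedes $V_k$. The $V_k$ and $Y$, both factual and counterfactual, take values in $[-1,1]$. The treatments either take finitely many values or are \emph{doses} in $[-1,1]$ with conditional densities. The nuisance functions are:
\begin{itemize}
\item $p_t(\cdot\mid h)$, the mass function or density of $A_t$ given $H_t=h$;
\item $Q_k(o,u)$, the $u$-quantile of $V_k$ given $O_k=o$;
\item $m(a,v)=\bbE(Y\mid \overline A_T=a,V=v)$, where $\overline A_T=(A_1,\dots,A_T)$.
\end{itemize}
We write $Q_k(a,v_{<k},u)$ when the history $o$ is formed from a regime $a=(a_1,\dots,a_T)$ and covariates $v_{<k}=(v_1,\dots,v_{k-1})$. This history is \emph{supported} if $p_t(a_t\mid h_t)>0$ for every treatment that precedes $V_k$.

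Counterfactuals come from a nonparametric structural equation model (NPSEM),
\[
V_k=f_k(O_k,U_k),\qquad A_t=f_{A,t}(H_t,U_{A,t}),\qquad Y=f_Y(\overline A_T,V,U_Y),
\]
whose errors may have any dimension. Setting the treatments to $a$ produces $V(a)$ and $Y(a)$.

\subsection{Causal assumptions}

\begin{assumption}[Sequential randomization, in g-formula form]\label{as:g}
For each regime $a$, the following hold almost surely. If the history $\{a,V_{<k}(a)\}$ is supported, then $V_k(a)$ given $V_{<k}(a)$ has quantile function $Q_k\{a,V_{<k}(a),\cdot\}$. If all $T$ propensity scores along $\{a,V(a)\}$ are positive, then $\bbE\{Y(a)\mid V(a)\}=m\{a,V(a)\}$.
\end{assumption}

For discrete treatments this is the standard consequence of sequential randomization \citep{robins1986}. For doses it also incorporates the usual continuity requirement on conditional laws \citep{gill2001}. It says nothing about unsupported histories.

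\begin{assumption}[Each world's own history suffices]\label{as:cross}
For all regimes $a,a'$ and all $k$,
\[
V_k(a)\ind V_{<k}(a')\mid V_{<k}(a)
\quad\text{and}\quad
\bbE\{Y(a)\mid V(a),V(a')\}=\bbE\{Y(a)\mid V(a)\}.
\]
\end{assumption}

This is a cross-world assumption, and \citet{mcclean2025} do not make it. It holds if $U_1,\dots,U_K,U_Y$ are independent given $X_1$, because each error is then independent of the earlier covariates in both worlds. In that case the dependence between $V_k(a)$ and $V_k(a')$ is left unrestricted. It also holds, with arbitrarily dependent errors, if each $f_k$ is strictly increasing in a scalar error, because $V_{<k}(a)$ then determines $V_{<k}(a')$. Theorem~\ref{thm:sharp}(d) shows that it cannot be dropped.

\section{Chained and pooled cross-world effects}\label{sec:effects}

Let $w(a,v)=\prod_{t=1}^T w_t$. Each factor $w_t\ge0$ is a known function of the regime, the history $h_t$ and the propensity score $p_t(a_t\mid h_t)$, and it vanishes when that propensity score does. Examples are overlap weights $w_t=p_t$ and smooth trimming weights. Setting $W(a)=w\{a,V(a)\}$ defines $\psi(a,a')$ in \eqref{eq:psi}.

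\begin{assumption}[Smoothness]\label{as:smooth}
The nuisance functions have versions defined at all histories, with each $Q_k(o,\cdot)$ a quantile function with values in $[-1,1]$ and each $p_t$ a jointly continuous mass function or density. The functions $Q_k(\cdot,u)$, $m$ and $w_t$ are twice continuously differentiable in the covariates and, for doses, jointly in the covariates and doses. They and their first two derivatives are bounded uniformly in $u$.
\end{assumption}

We use these versions throughout. Assumption~\ref{as:smooth} concerns only the observed distribution and the chosen weights. At unsupported histories the versions are arbitrary extensions, which need not describe what would happen there.

For doses we build two effects from $\psi$. Let $s\mapsto a^s$, $s\in[0,1]$, be a continuously differentiable path of regimes, such as the segment from a low sustained dose to a high one. The \emph{chained effect} is the limit as $N\to\infty$, when it exists, of
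\begin{equation}\label{eq:chain}
\psi_N=\sum_{j=1}^N\psi\big(a^{j/N},a^{(j-1)/N}\big).
\end{equation}
Each subject contributes the increments of their own dose-response curve over the part of the path that is supported for them.

Next, fix a direction $\delta\in[-1,1]^T$ and take $w_t=\sqrt{p_t}$. The \emph{pooled effect} is the limit as $\epsilon\downarrow0$ of
\begin{equation}\label{eq:pool}
\theta_\epsilon=\frac1\epsilon\int\psi(a+\epsilon\delta,a)\,da,
\end{equation}
where the integral is over those $a$ for which both regimes lie in $[-1,1]^T$. Integrating out $a_T,\dots,a_1$ in turn shows that $\int W(a)^2\,da=1$ for every subject, so no subject is discarded.

The pooled effect is easiest to read when all errors are independent and responses have bounded continuous derivatives. Then $W(a)^2$ is the density of the doses that the subject goes on to receive, and dominated convergence gives
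\[
\lim_{\epsilon\downarrow0}\theta_\epsilon=\bbE\Big\{\partial_\delta Y(a)\big|_{a=\overline A_T}\Big\}.
\]
This is the effect of moving each subject's actual dose sequence in direction $\delta$, with no reaction from the prescriber.

\subsection{Benefits and drawbacks}

Both effects are nonnegative combinations of within-subject contrasts between static regimes. The next statement is immediate from \eqref{eq:chain} and \eqref{eq:pool}.

\begin{proposition}
If $s\mapsto Y(a^s)$ is almost surely constant, then $\psi_N=0$. If it is almost surely nondecreasing, then $\psi_N\ge0$. The same holds for $\theta_\epsilon$ when $Y(\cdot)$ is constant or nondecreasing in direction $\delta$. A subject whose weight equals one along the whole path contributes exactly $Y(a^1)-Y(a^0)$ to $\psi_N$.
\end{proposition}

Shifting the natural value of treatment does not preserve signs in this way. Let $X_2=A_1+\text{noise}$, $A_2=-3X_2+\text{noise}$ and $Y=A_1+A_2$. Both doses help everyone. Yet adding $\epsilon$ to each natural dose changes $Y$ by $-\epsilon$, because the prescriber overcompensates. The pooled effect in direction $(1,1)$ is $2$.

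There are two costs. The chained effect depends on the path, and it can be nonzero when $Y(a^1)=Y(a^0)$ if the outcome varies in between. The pooled effect describes small changes in dose.

\section{Identification}\label{sec:id}

Let $R_1,\dots,R_K$ be independent uniform variables on $(0,1)$, independent of $X_1$. Define the \emph{rank path} under regime $a$ by
\[
\wt V_k(a)=Q_k\{a,\wt V_{<k}(a),R_k\},
\]
and put $\wt W(a)=w\{a,\wt V(a)\}$ and $\wt m(a)=m\{a,\wt V(a)\}$. Running two regimes with the same ranks gives
\begin{equation}\label{eq:Psi}
\Psi(a,a')=\bbE\big[\wt W(a)\,\wt W(a')\,\{\wt m(a)-\wt m(a')\}\big].
\end{equation}
The rank path is only a device for computation. We do not assume that subjects follow it.

We need two constants. Let $G_k(a,v_{\le k})$ be the vector $(wm,w)\in\bbR^2$, evaluated on the path that begins with $v_{\le k}$ and continues with ranks $R_{k+1},\dots,R_K$. Let $J_k=\partial G_k/\partial v_k$. Choose $L$ and $\eta$ so that, for all $k$, all $v,v'\in[-1,1]^k$ and all values of the ranks,
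\begin{equation}\label{eq:L}
|J_k(a,v)|_2\le L,\qquad |J_k(a,v)-J_k(a',v')|_2\le L\,(\eta+|v-v'|).
\end{equation}
By Assumption~\ref{as:smooth} and the chain rule, one finite $L$ serves all pairs of regimes with $\eta\le2$. For doses we may take $\eta=|a-a'|$. For discrete treatments, $\eta=O(\epsilon)$ if $Q_k$, $m$, $w_t$ and their first derivatives differ by $O(\epsilon)$ between the two regimes.

\begin{theorem}[Cubic error bound]\label{thm:cubic}
Suppose Assumptions~\ref{as:g}--\ref{as:smooth} hold, with discrete treatments or doses. Then $\Psi(a,a')$ is determined by the observed distribution. With $\Delta=V(a)-V(a')$,
\[
|\psi(a,a')-\Psi(a,a')|\le KL^2\,\bbE\big\{(\eta+|\Delta|)\,|\Delta|^2\big\}.
\]
\end{theorem}

The error is always at most quadratic in the effect of treatment on the covariates. If $\eta$ and $\Delta$ are both of order $\epsilon$, it is of order $\epsilon^3$.

To see why, take one covariate and suppose that $w$ and $m$ are the same under both regimes. Then $\psi$ is the mean of $c(x,x')=w(x)w(x')\{m(x)-m(x')\}$ under an unknown coupling of two known marginals. The coupling matters only through the mixed derivative $\partial_x\partial_{x'}c$. Since $c$ is antisymmetric, this derivative vanishes on the diagonal $x=x'$. Continuing both worlds with common ranks preserves antisymmetry, so the argument can be repeated backwards in time.

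\begin{remark}\label{rem:source}
The formula in Theorem~1 of \citet{mcclean2025} can err at first order. Let $T=2$, let $A_1$ be a fair coin, and let $X_2=U+\epsilon A_1U(1-U)$ with $U$ uniform on $(0,1)$ and $0<\epsilon<1$. Let $A_2$ be binary with $\bbP(A_2=A_1\mid A_1,X_2)=X_2$, and let $Y\equiv1$. Compare $(1,1)$ with $(0,0)$ using overlap weights. Then $\psi=\Psi=0$, while their formula gives
\[
\tfrac14\bbE(X_2^2\mid A_1=1)-\tfrac14\bbE(X_2^2\mid A_1=0)=\epsilon/24+\epsilon^2/120.
\]
We do not use that theorem.
\end{remark}

\subsection{Exact identification along a path of doses}

A chain has $N$ links, so Theorem~\ref{thm:cubic} becomes exact once the error in each link is $o(1/N)$.

\begin{theorem}[Identification of the chained effect]\label{thm:exact}
Suppose the treatments are doses, Assumptions~\ref{as:g}--\ref{as:smooth} hold, and
\begin{equation}\label{eq:third}
\sup_{|s-s'|\le h}\bbE\,|V(a^s)-V(a^{s'})|^3=o(h)\qquad\text{as }h\downarrow0.
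\end{equation}
Then the chained effect exists and is identified:
\[
\lim_{N\to\infty}\psi_N=\int_0^1\bbE\Big\{\wt W(a^s)^2\,\frac{d}{ds}\wt m(a^s)\Big\}\,ds.
\]
\end{theorem}

Condition \eqref{eq:third} holds if the curves $s\mapsto V(a^s)$ are H\"older with an exponent $\gamma>1/3$ and a random constant that has a finite third moment. Different subjects' curves may cross infinitely often. No regularity is asked of the individual outcome curves, so $Y$ may be binary. Dividing by $\int_0^1\bbE\{\wt W(a^s)^2\}\,ds$, when it is positive, turns the effect into a weighted average slope.

\subsection{Sharpness}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $T=2$ and $d=1$, with overlap weights and the path $a^s=(s,1/2)$. For each statement below there is a family of NPSEMs, indexed by $\kappa\in\bbR$, that share one observed distribution, satisfy Assumptions~\ref{as:g} and~\ref{as:smooth}, and have the stated properties. In (a)--(c) the errors are independent, so Assumption~\ref{as:cross} also holds.
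\begin{enumerate}[(a)]
\item \emph{The exponent $1/3$ is sharp.} In each model, all curves $s\mapsto V(a^s)$ are H\"older with exponent $1/3$ and a common constant. Moreover $\psi_N\to c\kappa$ for a constant $c\ne0$.
\item \emph{The cubic order is sharp.} The curves are infinitely differentiable and uniformly Lipschitz, $\eta=0$, and $\psi(a^h,a^0)/h^3\to c\kappa^3$ as $h\downarrow0$, for a constant $c\neq0$.
\item \emph{Weighting in one world is not enough.} The curves are H\"older with any prescribed exponent $\gamma\in(1/3,1/2]$ and a common constant. If $W(a)W(a')$ is replaced by $W(a')^2$ in each link of \eqref{eq:chain}, the sum is zero for $\kappa=0$ and has a negative limit superior for $\kappa\ne0$.
\item \emph{Assumption~\ref{as:cross} cannot be dropped.} The covariate and outcome curves are infinitely differentiable and uniformly Lipschitz, and $\psi_N\to\kappa/40$.
\end{enumerate}
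\end{theorem}

By (a), replacing $o(h)$ with $O(h)$ in \eqref{eq:third} can enlarge the identified set from a point to the whole real line. By (c), there are models in which weighting in both worlds gives an identified effect and weighting in one does not. Part (d) is an instance of the divergence-free ambiguity described by \citet{kasy2022}.

\subsection{The pooled effect is implementable}

\begin{assumption}[Regular doses and covariates]\label{as:dose}
The treatments are doses, Assumption~\ref{as:smooth} holds with $w_t=\sqrt{p_t}$, and $p_t(\pm1\mid h)=0$ for all $h$. Each $Q_k$ is twice continuously differentiable in $(o,u)$, with $\partial_uQ_k>0$ and with derivatives that are bounded for $u$ in compact subsets of $(0,1)$.
\end{assumption}

This allows severe positivity violations. For example, each dose may be confined to a narrow band around a protocol value that depends on the covariates, so that no static regime is supported for everyone.

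Let $b_k$ be the gradient $\nabla_oQ_k(O_k,u)$, evaluated at the conditional rank $u$ of the observed $V_k$. Its entries are quantile regression slopes. Define a vector $\xi$, with one entry for each dose and each covariate, by the forward recursion
\begin{equation}\label{eq:xi}
\xi_{A_t}=\delta_t,\qquad \xi_{V_k}=b_k\cdot\xi.
\end{equation}
Here and below, a dot product runs over the coordinates that its two factors share. This is the path-tracing rule of \citet{wright1934}, with the arrows into the doses removed. For a function $g$ of the doses and covariates, put $Dg=\xi\cdot\nabla g$. Finally, define
\[
\sigma_t=-D\log p_t(A_t\mid H_t),\qquad S=\sum_{t=1}^T\sigma_t.
\]

\begin{theorem}[Identification and implementation of the pooled effect]\label{thm:pooled}
Suppose Assumptions~\ref{as:g}--\ref{as:dose} hold and $\sup_a\bbE|V(a+\epsilon\delta)-V(a)|^3=o(\epsilon)$. Then
\[
\lim_{\epsilon\downarrow0}\theta_\epsilon=\theta:=\bbE(Dm)=\bbE(SY).
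\]
Moreover, consider the intervention that draws each dose from the density proportional to $p_t\{1+\tanh(\epsilon\sigma_t)\}$, given the current history. It assigns only supported doses, and the derivative of its g-formula mean outcome at $\epsilon=0$ is $\theta$.
\end{theorem}

For this effect, then, there is no tradeoff between mechanistic interpretation and implementation. The score $\sigma_t$ has two parts. The part $-\delta_t\,\partial_{a_t}\log p_t$ is the score of an ordinary dose shift. The part $-\xi\cdot\nabla_h\log p_t$ offsets the prescriber's reaction to the earlier changes.

\section{Estimation}\label{sec:est}

We now estimate the observed-data functional $\theta=\bbE(Dm)$. The causal assumptions play no further role.

\subsection{Notation}

Let $b_{lk}$ be the entry of $b_l$ that corresponds to $V_k$. Define, by backward recursion,
\[
\Gamma_k=\partial_{v_k}m+\sum_{l>k}b_{lk}\Gamma_l,\qquad \lambda_k(O_k,V_k)=\bbE(\Gamma_k\mid O_k,V_k).
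\]
Thus $\Gamma_k$ is the total derivative of $m$ with respect to $V_k$ when later doses and ranks are fixed. We use the version of $\lambda_k$ obtained by integrating against the chosen $p_t$ and $Q_l$. Let $\Lambda_k$ be its centered antiderivative:
\[
\partial_{v_k}\Lambda_k=\lambda_k,\qquad \int_0^1\Lambda_k\{o,Q_k(o,u)\}\,du=0.
\]
Let $S_k$ be the sum of $\sigma_t$ over the doses that precede $V_k$, and put $S_{K+1}=S$.

\subsection{Efficient influence function}

Define
\begin{equation}\label{eq:eif}
\varphi(Z)=Dm+S\,(Y-m)+\sum_{k=1}^K\big(S_k\Lambda_k-D\Lambda_k\big).
\end{equation}
For $T=1$ this is the uncentered influence function of an average derivative \citep{newey1993}. The final sum accounts for estimating the quantile slopes.

\begin{theorem}[Efficiency bound]\label{thm:eif}
Suppose Assumption~\ref{as:dose} holds.
\begin{enumerate}[(a)]
\item If $\bbV(Y\mid\overline A_T,V)$ is bounded away from zero, then $\varphi-\theta$ is the nonparametric efficient influence function of $\theta$.
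\item Suppose there are $\rho<1$ and $B<\infty$ such that $|\nabla_vQ_k|_1\le\rho$ everywhere, where the gradient is over earlier covariates only. Suppose also that the full gradients and Hessians of $Q_k(\cdot,u)$ and $m$, and the gradients of $\sqrt{p_t}$, have $|\cdot|_1$ at most $B$. Then
\[
\bbV(\varphi)\le C\,dT^2,
\]
where $C$ depends only on $B$ and $\rho$.
\end{enumerate}
\end{theorem}

The condition on $\rho$ says that a disturbance to the covariates is damped when the doses are held fixed. Part (b) needs no lower bound on the propensity scores and no Markov property.

Letting the weights follow each subject's covariates matters for this conclusion. A natural alternative uses one distribution of regimes for everyone,
\[
\theta^\nu=\int\nu(a)\,\partial_\delta\bbE\{Y(a)\}\,da,
\]
where $\nu$ is a fixed, continuously differentiable density that vanishes on the boundary of $[-1,1]^T$.

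\begin{proposition}\label{prop:exp}
Let $\delta=(1,\dots,1)$ and $d=1$, with no baseline covariates. Consider a distribution satisfying Assumption~\ref{as:dose} in which each $X_t$, $t\geq 2$, is uniform on $[-1,1]$ and independent of its past, and $Y$ is an independent fair sign. Let $A_1$ have a fixed density $p_1$. For $t\ge2$, let $A_t$ have a fixed conditional density $p(\cdot\mid X_t)$ that varies with $X_t$. Then $\bbV(\varphi)=O(T)$. For every $\nu$, any nonparametric influence function of $\theta^\nu$ has variance at least $\tau^{-(T-1)}$, where
\[
\tau=\int_{-1}^1\big[\bbE\{1/p(a\mid X_2)\}\big]^{-1}da<1.
\]
If $\tau=0$, no influence function exists.
\end{proposition}

\subsection{Doubly robust estimator and convergence guarantees}

\begin{algorithm}\label{alg}
Split the data into a training sample and an evaluation sample of size $n$.
\begin{enumerate}
\item On the training sample, construct bounded estimates $\wh b_k(O_k,V_k)$ and square-integrable estimates $\wh\sigma_t(H_t,A_t)$. Form $\wh\xi$ by \eqref{eq:xi}, and then $\wh D$ and $\wh S_k$.
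\item On the training sample, construct estimates $\wh m(\overline A_T,V)$ and $\wh\Lambda_k(O_k,V_k)$ that are bounded and have bounded continuous gradients. Put $\wh\lambda_k=\partial_{v_k}\wh\Lambda_k$.
\item Substitute these into \eqref{eq:eif}, and return $\wh\theta=\bbP_n(\wh\varphi)$ on the evaluation sample.
\end{enumerate}
\end{algorithm}

To describe the bias, put $r_k=(\wh b_k-b_k)\cdot\wh\xi$ and
\[
\mu_k(o)=\int_0^1\wh\Lambda_k\{o,Q_k(o,u)\}\,du\quad(k\le K),\qquad \mu_{K+1}=m-\wh m.
\]
Let $\varepsilon_1$ be the largest $L_2$ norm among $r_k$, $\wh\xi-\xi$ and $\wh S_k-S_k$. Let $\varepsilon_2$ be the largest among $\wh\lambda_k-\lambda_k$, $\mu_k$ and $\nabla\mu_k$. These measure the errors in steps 1 and 2.

\begin{theorem}[Double robustness]\label{thm:dr}
Under Assumption~\ref{as:dose}, conditionally on the training sample,
\begin{equation}\label{eq:bias}
\bbE(\wh\varphi)-\theta=\sum_{k=1}^{K}\bbE\{(\lambda_k-\wh\lambda_k)\,r_k\}+\sum_{k=1}^{K+1}\bbE\big\{(\wh S_k-S_k)\,\mu_k-(\wh\xi-\xi)\cdot\nabla\mu_k\big\}.
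\end{equation}
Hence $\wh\theta$ is unbiased if either step 1 or step 2 returns the true functions. If $T$ is fixed, $\varepsilon_1\varepsilon_2=o_\bbP(n^{-1/2})$ and $\|\wh\varphi-\varphi\|=o_\bbP(1)$, then
\[
\sqrt n\,(\wh\theta-\theta)\rightsquigarrow N\{0,\bbV(\varphi)\},
\]
and the sample variance of $\wh\varphi$ is consistent for $\bbV(\varphi)$.
\end{theorem}

Identity \eqref{eq:bias} is exact, and it contains no squared propensity score error. The rate condition does involve derivatives of regression functions, which are harder to estimate than the functions themselves. Theorem~\ref{thm:eif}(b) controls the asymptotic variance, but it does not remove the difficulty of fitting nuisance functions on long histories.

\section{Discussion}\label{sec:disc}

The symmetric weight of \citet{mcclean2025} was introduced to put two regimes on the same population. It has a second use: under Assumptions~\ref{as:g}--\ref{as:smooth}, it makes the contrast between neighboring regimes insensitive to the unknown coupling of the worlds through second order. For doses, this gives exactly identified mechanistic effects without positivity, down to a sharp limit on the roughness of individual responses.

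Three limitations remain. First, Assumption~\ref{as:cross} and condition \eqref{eq:third} cannot be verified from data. The former can fail when covariates and the outcome have hidden common causes, or when covariates measured at one visit are put in the wrong order. Second, for binary treatments we have only the bound in Theorem~\ref{thm:cubic}, which requires an outside judgment about the size of $\Delta$. Third, exact identification excludes finitely valued covariates that respond to dose. Such a covariate changes in each link with probability $o(1/N)$ under \eqref{eq:third}, and so does not change at all. Extensions to hard trimming, and the finite-sample behavior of Algorithm~\ref{alg}, are left for future work.

\newpage
\appendix
\section*{Appendix}

Appendix~\ref{app:id} proves the identification results, and Appendix~\ref{app:est} proves the estimation results.

\section{Proofs for Section~\ref{sec:id}}\label{app:id}

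\subsection{Theorem~\ref{thm:cubic}}

\begin{lemma}\label{lem:hoeffding}
Let $(X,X')$ take values in $[-1,1]^2$, with marginal quantile functions $Q$ and $Q'$. Let $c$ be continuously differentiable, with a continuous mixed derivative $c_{12}$ satisfying $|c_{12}(x,x')|\le\alpha_0+\alpha_1|x-x'|$ for some $\alpha_0,\alpha_1\geq 0$. Then
\[
\Big|\int_0^1c\{Q(u),Q'(u)\}\,du-\bbE\,c(X,X')\Big|\le\frac{\alpha_0}2\,\bbE(X-X')^2+\frac{\alpha_1}6\,\bbE|X-X'|^3.
\]
\end{lemma}

\begin{proof}
Let $F$ and $F'$ be the marginal distribution functions. For uniform $R$, the pair $\{Q(R),Q'(R)\}$ has these marginals and joint distribution function $\min(F,F')$. Put
\[
\Phi(y,y')=\min\{F(y),F'(y')\}-\bbP(X\le y,X'\le y')\ge0.
\]
Take expectations under both couplings in
\[
c(x,x')=c(x,1)+c(1,x')-c(1,1)+\int_x^1\!\int_{x'}^1c_{12}(y,y')\,dy'\,dy.
\]
The first three terms depend only on the marginals, so
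\begin{equation}\label{eq:hoeffding}
\int_0^1c\{Q(u),Q'(u)\}\,du-\bbE\,c(X,X')=\iint c_{12}\,\Phi.
\end{equation}
Now apply \eqref{eq:hoeffding} to $-(x-x')^2/2$ and to $-|x-x'|^3/6$. These functions are nonpositive, and their mixed derivatives are $1$ and $|x-x'|$. Therefore
\[
\iint\Phi\le\tfrac12\bbE(X-X')^2,\qquad\iint|y-y'|\,\Phi\le\tfrac16\bbE|X-X'|^3.
\]
Since $\Phi\ge0$, the lemma follows from \eqref{eq:hoeffding}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
\textbf{Step 1: $\Psi$ does not depend on the versions.} Take two sets of versions satisfying Assumption~\ref{as:smooth}, and fix a value of $X_1$ outside a null set. Call a history \emph{visible} if it lies in the topological support of its observed law given that value. Continuous versions that agree almost surely agree at every visible history.

If $o$ is visible, so is $\{o,Q_k(o,u)\}$ for each $u\in(0,1)$. This is because $Q_k$ is Lipschitz in $o$, uniformly in $u$, and left-continuous in $u$. If $h$ is visible and $p_t(a_t\mid h)>0$, then $(h,a_t)$ is visible, by continuity of $p_t$. By induction, the two rank paths are visible and equal until a propensity score first vanishes. If one vanishes, both have $\wt W=0$. Otherwise they have the same $\wt W$ and $\wt m$. So both give the same $\Psi$.

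\textbf{Step 2: a telescoping sum.} For $g,g'\in\bbR^2$ write $\det(g,g')=g_1g_2'-g_2g_1'$. For $0\le k\le K$ define
\[
\Psi_k(v,v')=\bbE_R\det\{G_k(a,v),G_k(a',v')\},\qquad v,v'\in[-1,1]^k,
\]
where both worlds use the same ranks and $\bbE_R$ averages over them. Let $M_k=\Psi_k\{V_{\le k}(a),V_{\le k}(a')\}$. Then $\bbE M_0=\Psi(a,a')$, and
\[
M_K=W(a)W(a')\big[m\{a,V(a)\}-m\{a',V(a')\}\big].
\]
Where $W(a)W(a')>0$, all propensity scores are positive in both worlds. The outcome parts of Assumptions~\ref{as:g} and~\ref{as:cross} then give $\bbE M_K=\psi(a,a')$. Hence
\[
\Psi-\psi=\sum_{k=1}^K\bbE\{M_{k-1}-\bbE(M_k\mid\mathcal F_{k-1})\},
\]
where $\mathcal F_{k-1}$ is generated by $X_1$, $V_{<k}(a)$ and $V_{<k}(a')$.

\textbf{Step 3: one summand.} Condition on $V_{<k}(a)=v$ and $V_{<k}(a')=v'$. If either history is unsupported, its weight vanishes on every continuation, and $M_{k-1}=M_k=0$.

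Otherwise, Assumptions~\ref{as:g} and~\ref{as:cross} show that $V_k(a)$ and $V_k(a')$ have conditional quantile functions $Q=Q_k(a,v,\cdot)$ and $Q'=Q_k(a',v',\cdot)$. Put $c(x,x')=\Psi_k\{(v,x),(v',x')\}$. By the definition of $G_{k-1}$,
\[
M_{k-1}=\int_0^1c\{Q(u),Q'(u)\}\,du,\qquad M_k=c\{V_k(a),V_k(a')\}.
\]
Write $J=J_k\{a,(v,x)\}$ and $J'=J_k\{a',(v',x')\}$. Since $\det(J,J)=0$,
\[
c_{12}(x,x')=\bbE_R\det(J,J')=\bbE_R\det(J,J'-J).
\]
So \eqref{eq:L} gives $|c_{12}(x,x')|\le L^2(\eta+|v-v'|+|x-x'|)$. Apply Lemma~\ref{lem:hoeffding} conditionally and sum over $k$:
\[
|\Psi-\psi|\le L^2\sum_{k=1}^K\bbE\Big\{\tfrac12(\eta+|\Delta_{<k}|)\Delta_k^2+\tfrac16|\Delta_k|^3\Big\}\le KL^2\,\bbE\{(\eta+|\Delta|)|\Delta|^2\}.\qedhere
\]
\end{proof}

\subsection{Theorem~\ref{thm:exact}}

\begin{proof}
Each link has $\eta\lesssim1/N$. By \eqref{eq:third}, uniformly over the links, $\bbE|\Delta|^3=o(1/N)$ and hence $\bbE|\Delta|^2=o(1)$. Theorem~\ref{thm:cubic} gives
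\[
\psi_N=\sum_{j=1}^N\Psi\big(a^{j/N},a^{(j-1)/N}\big)+o(1).
\]
The sum on the right is identified, and it equals
\[
\bbE\sum_{j=1}^N\int_{(j-1)/N}^{j/N}\wt W\big(a^{j/N}\big)\,\wt W\big(a^{(j-1)/N}\big)\,\frac d{ds}\wt m(a^s)\,ds.
\]
By Assumption~\ref{as:smooth}, $\wt W(a^s)$ and $\wt m(a^s)$ are bounded and have uniformly bounded derivatives in $s$. Replacing the product of weights by $\wt W(a^s)^2$ therefore changes the expression by $O(1/N)$.
\end{proof}

\subsection{Theorem~\ref{thm:sharp}}

\begin{proof}
In all the models there are no baseline covariates, $A_1$ is uniform on $[-1,1]$, and $X_2$ lies in a compact subinterval of $(1/4,3/4)$. The second dose has density
\[
p_2(a_2\mid x)=\tfrac12+a_2(2x-1),\qquad a_2\in[-1,1],
\]
extended smoothly to other values of $x$. The dose errors are independent of each other and of all other errors. Along the path, $W(a^s)=X(s)/2$, where $X(s)$ is the value of $X_2$ when $a_1=s$.

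\textbf{The construction for (a)--(c).} Let $Y=X_2$. Let the error of $X_2$ be a pair $(U,U')$ of independent uniform variables on $(0,1)$. For $\gamma\in[1/3,1/2]$, put $\omega_j=2^{j+U'}$ and $\alpha=1/20$, and define
\begin{equation}\label{eq:lacunary}
X(s)=\frac12+\alpha\sum_{j\ge0}\omega_j^{-\gamma}\sin\{2\pi(2^jU+\kappa\omega_js)\}.
\end{equation}
The range condition holds because $\alpha\sum_j2^{-j/3}<1/4$. Also
\[
|X(s+h)-X(s)|\le\alpha\sum_j\omega_j^{-\gamma}\min(2,2\pi|\kappa|\omega_jh)\lesssim h^\gamma,
\]
with a nonrandom constant.

Given $U'$, $X(s)$ is a fixed function of $U+\kappa2^{U'}s$ with period one. So $X(\cdot)$ is stationary, and the law of $X(s)$ depends on neither $s$ nor $\kappa$. The observed distribution is therefore free of $\kappa$. The quantile function of $X_2$ does not depend on $a_1$, and $m(a,x)=x$. Thus Assumptions~\ref{as:g}--\ref{as:smooth} hold, with $\eta=0$ along the path.

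Write $X'=X(s)$, $X=X(s+h)$ and $\Delta=X-X'$. We have $3XX'\Delta=X^3-X'^3-\Delta^3$ and $\bbE X^3=\bbE X'^3$. Hence
\begin{equation}\label{eq:flux}
\psi(a^{s+h},a^s)=\tfrac14\bbE(XX'\Delta)=-\tfrac1{12}\bbE\Delta^3.
\end{equation}
Given $U'$, the increment $\Delta$ has the law of $\sum_jd_j\cos(2\pi2^jU)$, where $d_j=2\alpha\omega_j^{-\gamma}\sin(\pi\kappa\omega_jh)$. A product of three of these cosines has nonzero mean only if its indices are $j,j,j+1$ in some order, and the mean is then $1/4$. With $g(y)=\sin^2(\pi y)\sin(2\pi y)$, it follows that
\begin{equation}\label{eq:triad}
\bbE(\Delta^3\mid U')=\frac34\sum_jd_j^2d_{j+1}=6\alpha^32^{-\gamma}\sum_j\omega_j^{-3\gamma}g(\kappa\omega_jh).
\end{equation}
To average over $U'$ we use $\bbE\sum_jF(\omega_j)=(\log2)^{-1}\int_1^\infty F(\omega)\,d\omega/\omega$.

\textbf{Part (a).} Take $\gamma=1/3$. For $\kappa>0$,
\[
\frac{\bbE\Delta^3}{h}=\frac{6\alpha^32^{-1/3}}{\log2}\,\kappa\int_{\kappa h}^\infty\frac{g(y)}{y^2}\,dy.
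\]
Write $\operatorname{sinc}y=(\sin y)/y$. Then $g(y)/y=\pi\{\operatorname{sinc}(2\pi y)-\operatorname{sinc}(4\pi y)\}$, so Frullani's formula gives $\int_0^\infty g(y)y^{-2}\,dy=\pi\log2$. Since $g$ is odd, \eqref{eq:flux} with $h=1/N$ yields, for every real $\kappa$,
\[
\psi_N\to-\pi\alpha^32^{-4/3}\kappa.
\]

\textbf{Part (b).} Keep only the terms $j=0,1$ in \eqref{eq:lacunary}. The curves are then smooth and uniformly Lipschitz, and only the term $j=0$ remains in \eqref{eq:triad}. Since $g(y)/y^3\to2\pi^3$ as $y\to0$, the claim follows from \eqref{eq:flux}.

\textbf{Part (c).} Take the full series with $\gamma\in(1/3,1/2]$. We have $X^3-X'^3=3X'^2\Delta+3X'\Delta^2+\Delta^3$ and $X'\ge1/4$. So each one-world link equals
\[
\tfrac14\bbE(X'^2\Delta)=-\tfrac14\bbE(X'\Delta^2)-\tfrac1{12}\bbE\Delta^3\le-\tfrac1{16}\bbE\Delta^2+O(h^{3\gamma}).
\]
If $\kappa=0$, then $\Delta=0$. If $\kappa\ne0$, then for small $h$,
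\[
\bbE\Delta^2=\frac12\bbE\sum_jd_j^2=\frac{2\alpha^2}{\log2}\,|\kappa h|^{2\gamma}\int_{|\kappa|h}^\infty\frac{\sin^2(\pi y)}{y^{1+2\gamma}}\,dy\gtrsim h^{2\gamma}.
\]
Sum over the $N=1/h$ links, and use $2\gamma\le1<3\gamma$.

\textbf{Part (d).} Let the covariate and the outcome share the uniform error $U$:
\[
X(s)=\tfrac12+\tfrac15\cos(2\pi U+\kappa s),\qquad Y(a)=\sin(2\pi U+\kappa a_1).
\]
Their joint law under any regime depends on neither the regime nor $\kappa$, and by symmetry $\bbE\{Y(a)\mid X(a_1)\}=0$. So the observed distribution is free of $\kappa$, and Assumptions~\ref{as:g} and~\ref{as:smooth} hold with $m=0$. By bounded convergence,
\[
\psi_N\to\frac\kappa4\,\bbE\Big[\{\tfrac12+\tfrac15\cos(2\pi U)\}^2\cos(2\pi U)\Big]=\frac\kappa{40}.\qedhere
\]
\end{proof}

\subsection{Theorem~\ref{thm:pooled}}

Call a function \emph{regular} if it is bounded and has a bounded continuous gradient.

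\begin{lemma}\label{lem:ibp}
Under Assumption~\ref{as:dose}, the following hold.
\begin{enumerate}[(i)]
\item $\bbE(\sigma_t\mid H_t)=0$, and $\bbE(\sigma_t^2\mid H_t)\le4\int_{-1}^1(D\sqrt{p_t})^2\,da_t$, which is bounded.
\item For regular $g(a,v)$,
\[
\int\bbE\big[\wt W(a)^2\,\partial_\delta\, g\{a,\wt V(a)\}\big]\,da=\bbE(Dg)=\bbE(Sg),
\]
where $\partial_\delta$ acts on both occurrences of $a$ in $g$. If $g$ depends only on $O_k$, then $S$ may be replaced by $S_k$.
\item For regular $g(o,x)$, the function $\bar g(o)=\int_0^1g\{o,Q_k(o,u)\}\,du$ is regular, and
\[
\nabla\bar g(O_k)=\bbE(\nabla_og+b_k\,\partial_xg\mid O_k).
\]
In particular, $D\bar g=\bbE(Dg\mid O_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $Dp_t=2\sqrt{p_t}\,D\sqrt{p_t}$. This gives the bound on the second moment, and shows that $Dp_t=0$ where $p_t=0$. The entries of $\xi$ that belong to $H_t$ are functions of $H_t$. Therefore
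\[
-\bbE(\sigma_t\mid H_t)=\int Dp_t\,da_t=\delta_t\{p_t(1\mid H_t)-p_t(-1\mid H_t)\}+\xi\cdot\nabla_h\int p_t\,da_t=0.
\]

(ii) Generate the data in time order, drawing each dose from $p_t$ and obtaining each covariate by applying $Q_k$ to a new uniform rank. The doses and ranks then have joint density $\Pi(a,u)=\prod_tp_t$, evaluated on the rank path. This is $\wt W(a)^2$ at $R=u$. Each $Q_k$ is strictly increasing in $u$, so the ranks can be recovered from the data.

By the chain rule, $\partial_\delta\wt V(a)$ at fixed ranks satisfies \eqref{eq:xi}. In the coordinates $(a,u)$, the operator $D$ is therefore $\partial_\delta$, which proves the first equality. The density $\Pi$ vanishes on the boundary of $[-1,1]^T$, and $\partial_\delta\Pi=-S\Pi$, where both sides are zero if $\Pi=0$. Integration by parts in $a$ proves the second equality. By (i), scores of doses that follow $O_k$ are orthogonal to functions of $O_k$.

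(iii) Differentiate under the integral sign, and use \eqref{eq:xi} for the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pooled}]
Theorem~\ref{thm:cubic} with $\eta\le\epsilon$ gives $\psi(a+\epsilon\delta,a)=\Psi(a+\epsilon\delta,a)+o(\epsilon)$, uniformly in $a$. By bounded convergence and Lemma~\ref{lem:ibp}(ii),
\[
\theta_\epsilon\to\int\bbE\{\wt W(a)^2\,\partial_\delta\wt m(a)\}\,da=\bbE(Dm)=\bbE(Sm)=\bbE(SY).
\]
The intervention has the same support as $p_t$. Its g-formula mean is $\bbE(Y\prod_t\ell_t)$, where
\[
\ell_t=\frac{1+\tanh(\epsilon\sigma_t)}{1+\bbE\{\tanh(\epsilon\sigma_t)\mid H_t\}}.
\]
Since $|\tanh x-x|\le x^2$, Lemma~\ref{lem:ibp}(i) shows that the denominator is $1+O(\epsilon^2)$ uniformly. So for small $\epsilon$ the factors $\ell_t$ are uniformly bounded, $|\ell_t-1|\lesssim|\epsilon|(1+|\sigma_t|)$, and $(\ell_t-1)/\epsilon\to\sigma_t$. By dominated convergence, the derivative at zero is $\bbE(YS)$.
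\end{proof}

\section{Proofs for Section~\ref{sec:est}}\label{app:est}

We prove Theorem~\ref{thm:dr} first, because its bias identity yields the influence function.

\subsection{Theorem~\ref{thm:dr}}

\begin{proof}
Put $e=\wh\xi-\xi$. Its dose entries vanish, and its covariate entries satisfy $e_{V_k}=b_k\cdot e+r_k$. By the recursion for $\Gamma_k$,
\[
e\cdot\nabla m=\sum_ke_{V_k}\Big(\Gamma_k-\sum_{l>k}b_{lk}\Gamma_l\Big)=\sum_l\Gamma_l\,(e_{V_l}-b_l\cdot e)=\sum_l\Gamma_lr_l.
\]
Since $r_k$ is a function of $(O_k,V_k)$, this gives $\bbE(\wh Dm)=\theta+\sum_k\bbE(\lambda_kr_k)$. The first two terms of $\wh\varphi$ therefore have mean
\begin{equation}\label{eq:b1}
\bbE\{\wh D\wh m+\wh S(Y-\wh m)\}=\theta+\sum_{k=1}^K\bbE(\lambda_kr_k)+\bbE(\wh S_{K+1}\mu_{K+1}-\wh D\mu_{K+1}).
\end{equation}
For $k\le K$, we have
\[
\wh D\wh\Lambda_k=\wh\xi\cdot(\nabla_o\wh\Lambda_k+b_k\wh\lambda_k)+\wh\lambda_kr_k,
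\]
where the entries of $\wh\xi$ that appear in the dot product are functions of $O_k$. By Lemma~\ref{lem:ibp}(iii), the vector in parentheses has conditional mean $\nabla\mu_k$ given $O_k$. Hence
\begin{equation}\label{eq:b2}
\bbE(\wh S_k\wh\Lambda_k-\wh D\wh\Lambda_k)=\bbE(\wh S_k\mu_k-\wh D\mu_k)-\bbE(\wh\lambda_kr_k).
\end{equation}
Finally, Lemma~\ref{lem:ibp}(ii) gives $\bbE(\wh D\mu_k)=\bbE(S_k\mu_k)+\bbE(e\cdot\nabla\mu_k)$ for all $k\le K+1$. Adding \eqref{eq:b1} and \eqref{eq:b2} over $k$ proves \eqref{eq:bias}.

For the limit law, write
\[
\wh\theta-\theta=(\bbP_n-\bbP)\varphi+(\bbP_n-\bbP)(\wh\varphi-\varphi)+\{\bbE(\wh\varphi)-\theta\}.
\]
Given the training sample, the second term has mean zero and variance at most $\|\wh\varphi-\varphi\|^2/n$, so it is $o_\bbP(n^{-1/2})$. The third term is $O(\varepsilon_1\varepsilon_2)$, by \eqref{eq:bias} and the Cauchy--Schwarz inequality. The central limit theorem applies to the first. The sample variance is consistent by the law of large numbers, because $\bbP_n\{(\wh\varphi-\varphi)^2\}=o_\bbP(1)$.
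\end{proof}

\subsection{Theorem~\ref{thm:eif}}

\begin{proof}
\textbf{Part (a).} We perturb one factor of the observed distribution at a time. The perturbing functions below are bounded, and those called smooth have bounded derivatives of all orders.
\begin{itemize}
\item Multiply the law of $X_1$ by $1+\epsilon g$, where $g$ has mean zero.
\item Multiply $p_t$ by $1+\epsilon\{g-\int gp_t\,da_t\}$, where $g(h,a_t)$ is smooth.
\item Replace $Q_k(o,u)$ by $Q_k\{o,u+\epsilon\zeta(o,u)\}$, where $\zeta$ is smooth and vanishes for $u$ outside a compact subset of $(0,1)$. The score is $-\partial_u\zeta$, evaluated at $O_k$ and the rank of $V_k$.
\item Multiply the conditional law of $Y$ by $1+\epsilon g$, where $g$ is conditionally centered and $\bbE(Yg\mid\overline A_T,V)$ is smooth.
\end{itemize}
For small $\epsilon$, each submodel $\bbP_\epsilon$ satisfies Assumption~\ref{as:dose}. Its likelihood ratio is $1+\epsilon\cdot\text{score}+O(\epsilon^2)$ uniformly.

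The scores of each type are dense among the conditionally centered square-integrable functions for that factor. For covariates, this holds because the rank is uniform, is independent of $O_k$, and together with $O_k$ determines $V_k$. For the outcome, start from any bounded centered $g$. Adding a multiple of $(Y-m)/\bbV(Y\mid\overline A_T,V)$, with a coefficient that is bounded and small in $L_2$, makes $\bbE(Yg\mid\overline A_T,V)$ smooth. So the scores span a dense subspace of the mean-zero functions in $L_2(\bbP)$.

Apply \eqref{eq:bias} with $\bbP_\epsilon$ as the true distribution and the nuisance functions of $\bbP$ as the estimates. At a fixed data point, $b_k$ changes by $\epsilon\,\partial_uQ_k\,\nabla_o\zeta$ or not at all. Each $\nabla\log p_t$ is square integrable and changes by $O(\epsilon)$ uniformly. Hence $\varepsilon_1=O(\epsilon)$.

The functions $\lambda_k$, $\mu_k$ and $\nabla\mu_k$ computed under $\bbP_\epsilon$ are integrals of uniformly bounded functions that converge pointwise as $\epsilon\to0$. Their limits are $\lambda_k$, $0$ and $0$. Hence $\varepsilon_2=o(1)$. Since $\bbE\varphi=\theta$ by \eqref{eq:bias}, we obtain
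\[
\theta(\bbP_\epsilon)=\bbE_{\bbP_\epsilon}(\varphi)+o(\epsilon)=\theta+\epsilon\,\bbE\{(\varphi-\theta)\cdot\text{score}\}+o(\epsilon).
\]
Thus $\varphi-\theta$ is a gradient for a family of submodels with a dense span of scores. It is the only one, so it is the efficient influence function.

\textbf{Part (b).} Below, $C$ denotes constants that depend only on $B$ and $\rho$. Start a rank path from any history and hold the later ranks fixed. Differentiate it with respect to the starting history and the later doses, in directions of maximum norm at most one. Put
\[
C_1=\max\{1,B/(1-\rho)\},\qquad C_2=BC_1^2/(1-\rho).
\]
We have $B+\rho C_1\le C_1$ and $BC_1^2+\rho C_2=C_2$. So, by induction along the path, every coordinate has first derivatives at most $C_1$ and second derivatives at most $C_2$ in absolute value. It follows that $|\xi|$, $|Dm|$, $|\Gamma_k|$ and the first derivatives of $\Gamma_k$ in such directions are at most $C$. Lemma~\ref{lem:ibp}(i) then gives $\bbE\sigma_t^2\le8B^2C_1^2$, and so $\bbE S_k^2\le CT$.

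Next, $\lambda_k(o,x)$ is the integral of $\Gamma_k\prod_tp_t$ over the later doses and ranks, where the product runs over doses after $V_k$. Differentiate with respect to $o$ in a direction $\zeta$ with $|\zeta|\le1$:
\[
\partial_\zeta\lambda_k(o,x)=\bbE_{o,x}\Big(\partial_\zeta\Gamma_k+\Gamma_k\sum_t\partial_\zeta\log p_t\Big).
\]
Here the derivatives are taken along the rank path with the later doses fixed, and $\bbE_{o,x}$ refers to the process started at $(o,x)$. As in Lemma~\ref{lem:ibp}(i), the terms $\partial_\zeta\log p_t$ are martingale differences with second moments at most $8B^2C_1^2$. So $|\partial_\zeta\lambda_k|\le C\sqrt T$.

Let $\Lambda_k^0(o,x)=\int_{-1}^x\lambda_k(o,y)\,dy$. Then $|\Lambda_k^0|\le C$ and $|D\Lambda_k^0|\le C\sqrt T$. By Lemma~\ref{lem:ibp}(iii),
\[
\Lambda_k=\Lambda_k^0-\bbE(\Lambda_k^0\mid O_k),\qquad D\Lambda_k=D\Lambda_k^0-\bbE(D\Lambda_k^0\mid O_k).
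\]
Thus the $K$ terms $S_k\Lambda_k-D\Lambda_k$, followed by $S(Y-m)$, are martingale differences. Each has second moment at most $CT$. Since $|Dm|\le C$, we conclude that $\bbV(\varphi)\le C(K+1)T\le C\,dT^2$.
\end{proof}

\subsection{Proposition~\ref{prop:exp}}

\begin{proof}
At this distribution $b_k$, $m$ and $\Lambda_k$ vanish. So $\varphi=SY$ and $\bbV(\varphi)=\sum_t\bbE\sigma_t^2=O(T)$.

By Jensen's inequality, $[\bbE\{1/p(a\mid X_2)\}]^{-1}\le\bbE\,p(a\mid X_2)$. The inequality is strict on a set of positive measure, because $p$ is continuous and varies with $X_2$. Hence $\tau<1$.

For smooth $g$, multiply the conditional law of $Y$ by $1+\epsilon Yg(\overline A_T,V)$, so that $m=\epsilon g$. Along this submodel, integration by parts gives
\[
\theta^\nu=-\epsilon\int\partial_\delta\nu(a)\,\bbE\,g(a,V)\,da.
\]
Let $\phi$ be an influence function of $\theta^\nu$. Put $\beta=\bbE(\phi Y\mid\overline A_T,V)$ and $\Pi(a,v)=\prod_tp_t$. Matching derivatives for every $g$ forces $\beta\Pi=-\partial_\delta\nu$ almost everywhere. With $q(a)=1/\bbE\{1/\Pi(a,V)\}$ and the convention $0/0=0$,
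\[
\bbV(\phi)\ge\bbE\beta^2=\int\frac{(\partial_\delta\nu)^2}{q}\,da.
\]
The covariates are independent, so $\int q\,da=\tau^{T-1}$. Another integration by parts gives
\[
T=-\int\Big(\sum_ta_t\Big)\partial_\delta\nu\,da\le T\int|\partial_\delta\nu|\,da.
\]
By the Cauchy--Schwarz inequality, $1\le\big(\int|\partial_\delta\nu|\,da\big)^2\le\bbV(\phi)\,\tau^{T-1}$.
\end{proof}

\end{document}
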